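# Minimax Theory of Shape Restricted Smoothing Splines under General Linear Dynamics and Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A shape restricted smoothing spline fits noisy samples by the output of a linear control system whose control lies in a closed convex set $\Omega$. We study its mean squared error at $n$ quasi-uniform design points, under Gaussian noise and arbitrary time-invariant dynamics. For every $\Omega$ and every admissible true function, the risk is at most the penalty of the true control plus $O(\log n)$ times the sum of a local minimax risk and the parametric rate. The constant does not depend on $\Omega$. For polyhedral $\Omega$ acting nontrivially on the output, we determine the minimax rate over uniformly bounded outputs, with no bound on the control energy. Uniformly consistent estimation is possible if and only if the recession system satisfies an observability condition. The rate is then $n^{-\theta}$, where $\theta$ is computed from the transfer function by linear programming. The spline attains this rate, with no logarithmic loss, for every penalty $\lambda=n^{-\gamma}$ with $\gamma$ large enough. Every rational number in $(0,1)$ occurs as $\theta$, and the choice $\lambda=0$ can be inconsistent.

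## 1 Introduction

Smoothing splines balance fidelity to data against the size of a derivative. Regarding that derivative as an input leads to control theoretic splines [7, 15], in which the fitted curve is the output of a linear system. Shen and Lebair [19] treated a general convex constraint on the input. Their shape restricted smoothing spline minimizes

$$\sum_{i=1}^n w_i\,|y_i-Cx(t_i)|^2+\lambda\int_0^1|u(t)|^2dt\quad\text{subject to}\quad \dot x=Ax+Bu,\quad u(t)\in\Omega, \tag{1}$$

over the initial state and the control. Monotone and convex regression correspond to a chain of integrators with $\Omega=\mathbb R_+$. The model also allows coupled inputs and outputs, transmission zeros and curved constraints. The paper [19] gives optimality conditions and a nonsmooth Newton's method. It leaves open how the accuracy of the spline depends on $\lambda$, on $\Omega$ and on the class of the true function.

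The available statistical theory mostly concerns sign constraints on derivatives of a scalar function. Rates for tuned constrained smoothing splines are given in [13]. Without a penalty, monotonicity and convexity alone yield the rates $n^{-2/3}$ and $n^{-4/5}$ [2, 8, 21]; see [11, 12] for higher orders. Local minimax optimality of least squares, up to logarithms, is proved in [5] for monotone sequences with regular increments or well separated levels, and in [8] for convex functions with curvature.

For an abstract convex set, the risk of least squares is governed by a local Gaussian width [6] (see also [18]), and the minimax risk by a local entropy [16]. The two can differ by a power of $n$ [6, 10, 17]. These results do not say which systems in (1) regularize the estimation problem, at what rate, or whether the spline makes full use of the constraint.

We address these questions for Gaussian noise, quasi-uniform designs and squared loss at the design points. The contributions are as follows.

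1. *Near optimality for every convex constraint.* At every admissible true function, the risk exceeds the penalty of the true control by at most $O(\log n)$ times the sum of $\sigma^2/n$ and a local minimax risk (Theorem 4.1). Here $\sigma^2$ is the noise variance, and the neighborhood has the radius of the spline's own error. The bound is nonasymptotic and uniform in $B$, $C$, $\Omega$ and $\lambda$.

2. *Exact rates for polyhedral constraints.* Suppose $\Omega$ is a polyhedron that acts nontrivially on the output. The minimax risk over uniformly bounded outputs stays away from zero unless the recession system is observable in the sense of **H.2** below. Under **H.2** it has the exact order $n^{-\theta}$, where
$$\theta=\min\Big\{\frac{2r}{2r+1},\ \min_j\frac{r_j}{k_j}\Big\}. \tag{2}$$
Here $r$ and $r_j$ are relative degrees, and $k_j$ is the decay order of a linear program built from the transfer function. The first term is the classical exponent. The others come from boundary layers in which several inputs nearly cancel. Every sufficiently small power of $n$, used as the penalty, attains this rate (Theorems 5.1 and 5.2).

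The first result rests on two observations. The risk is controlled by the number of dyadic intervals on which the expected control error is visible above the noise. Moreover, since the constraint is pointwise in time, the random control errors of the spline can be recombined on these intervals into an admissible hypercube, which no estimator can resolve. The second result requires sharp weighted bounds on the control in terms of the sampled output.

Section 2 formulates the problem and Section 3 proves the counting bound. Sections 4 and 5 treat convex and polyhedral constraints respectively. Section 6 gives examples and Section 7 concludes.

## 2 Shape Restricted Smoothing Splines: Statistical Formulation

Let $A\in\mathbb R^{\ell\times\ell}$, $B\in\mathbb R^{\ell\times m}$ and $0\ne C\in\mathbb R^{p\times\ell}$, and let $\Omega\subseteq\mathbb R^m$ be nonempty, closed and convex. Factoring out the unobservable subspace changes neither controls nor outputs, so we assume that $(C,A)$ is observable.

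A *trajectory* is a pair $(f,u)$ with $u\in L_2([0,1];\mathbb R^m)$ and $f=Cx$, where $\dot x=Ax+Bu$. It is *admissible* if $u(t)\in\Omega$ almost everywhere. An output with $u=0$ is a *free response*. We observe

$$y_i=f(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $\varepsilon_i$ are independent $N(0,\sigma^2I_p)$ vectors and $\sigma>0$. The following condition is assumed throughout.

**H.1** We have $0=t_0<t_1<\dots<t_n=1$ and $\sum_iw_i=1$. For some $\rho\ge1$ independent of $n$, all the numbers $n(t_i-t_{i-1})$ and $nw_i$ lie in $[1/\rho,\rho]$.

Write $\langle f,g\rangle_J=\sum_{t_i\in J}w_if(t_i)^Tg(t_i)$, with seminorm $\|\cdot\|_J$. The subscript is $n$ when $J=[0,1]$. The Euclidean norm is $|\cdot|$, and $\|u\|$ is the $L_2$-norm.

For $\lambda>0$, the pairs $((f(t_i))_i,\sqrt\lambda\,u)$ with $(f,u)$ admissible form a closed convex set. The spline $(\widehat f,\widehat u)$ defined by (1) is the projection of $(y,0)$ onto this set. For $n\ge n_0$, with $n_0$ from Lemma 3.1, the samples and the control determine the state. The spline is then unique (cf. [19, Theorem 3.1]) and Lipschitz in $y$. Thus the expectations below are finite, and $\widehat u$ can be taken jointly measurable in $(t,y)$.

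If $(\bar f,\bar u)$ is admissible, $e=\widehat f-\bar f$ and $v=\widehat u-\bar u$, the properties of projections give

$$\langle\widehat f-y,e\rangle_n+\lambda\int_0^1\widehat u^Tv\,dt\le0,\qquad \|e\|_n^2+\lambda\|v\|^2\le\|y-\bar f\|_n^2+\lambda\|\bar u\|^2. \tag{3}$$

For $\lambda=0$, we define $\widehat f$ as the projection of $y$ onto the closure of the set of sampled admissible outputs.

The minimax risk of a class $\mathcal G$ of functions is

$$\mathcal R(\mathcal G):=\inf_{\widetilde f}\sup_{f\in\mathcal G}\mathbb E\|\widetilde f-f\|_n^2,$$

where the infimum is over all estimators. For every fixed $f$ and $K\ge1$,

$$\mathcal R(\mathcal G)\le K^2\,\mathcal R\big(f+(\mathcal G-f)/K\big). \tag{4}$$

Indeed, shrink the data toward $f$ by the factor $K$ and add independent noise to restore the variance. Apply an estimator for the smaller class, undo the shrinking, and average over the added noise.

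We write $a\lesssim b$ for $a\le cb$, and $a\asymp b$ if also $b\lesssim a$. In Sections 3 and 4, constants depend only on $\ell$, $p$, $\|A\|$ and $\rho$, unless indicated by a subscript.

## 3 A Risk Bound via Interval Counting

For $0<h\le1$, define the norm

$$|z|_h:=\sum_{j=0}^{\ell-1}h^j\|CA^jz\|_1,\qquad z\in\mathbb R^\ell.$$

It measures how visible the state $z$ is over a time $h$.

**Lemma 3.1.** *There is a constant $n_0\ge2\rho$ such that the following hold for $0<h\le1$.*

(i) *$h|Az|_h\lesssim|z|_h$, and $|e^{As}z|_h\le e^{c|s|/h}|z|_h$ for all real $s$.*

(ii) *If $J\subseteq[0,1]$ is an interval of length $h\ge n_0/n$ and $a$ is one of its endpoints, then $\|Ce^{A(\cdot-a)}z\|_J^2\gtrsim h|z|_h^2$.*

*Proof.* The Cayley–Hamilton theorem gives the first inequality in (i), and the exponential series gives the second.

For (ii), put $q(\tau)=Ce^{Ah\tau}z$ and $J'=(J-a)/h$. Each component of $q$ solves a monic linear differential equation of order $\ell$ with uniformly bounded constant coefficients. Moreover $\sum_{j<\ell}\|q^{(j)}(0)\|_1=|z|_h$. Compactness of the sets of coefficients and of normalized initial data gives $\int_{J'}|q|^2\gtrsim|z|_h^2$.

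By (i), $|q|+|q'|\lesssim|z|_h$ on $J'$. Every point of $J'$ is within $\rho/(nh)$ of a rescaled design point $\tau_i\in J'$. Hence

$$\int_{J'}|q|^2\lesssim\frac1{nh}\sum_{\tau_i\in J'}|q(\tau_i)|^2+\frac{|z|_h^2}{nh}.$$

For large $n_0$ the last term can be absorbed, which proves (ii). □

From now on $n\ge n_0$, and $h_n$ is the smallest number $2^{-j}$ that is at least $n_0/n$. A *dyadic interval* means an interval $(ih,(i+1)h]\subseteq(0,1]$ with $i$ an integer and $h=2^{-j}\ge h_n$.

Let $(e,v)$ be a trajectory and let $J=(a,b]$ have length at most $h$. On $J$ write $e=\phi+g$, where $\phi$ is a free response and $g(t)=\int_a^tCe^{A(t-s)}Bv(s)ds$. Lemma 3.1(i) gives

$$\sup_J|g|\le\int_J|\dot g|\lesssim\int_J|Bv|_h. \tag{5}$$

If $J$ has length $h=h_n$, Lemma 3.1 also gives $\sup_J|\phi|\lesssim\max_{t_i\in J}|\phi(t_i)|$. Therefore, for every union $U$ of dyadic intervals of length $h_n$,

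$$\int_U|e|\lesssim\|e\|_n+h_n\int_U|Bv|_{h_n}. \tag{6}$$

The next lemma is a local form of the noise bounds used in total variation regularization (cf. [14]). Only the fact that its exponent is less than one will matter.

**Lemma 3.2.** *For each dyadic interval $I$, of length $h$, there is a random variable $Z_I\ge0$ with $\mathbb EZ_I^7\lesssim1$ such that, simultaneously for all trajectories $(e,v)$,*

$$\langle\varepsilon,e\rangle_I\le\frac14\|e\|_I^2+\frac{\sigma^2}nZ_I(1+V)^{6/7},\qquad V:=\frac{\sqrt{nh}}\sigma\int_I|Bv|_h.$$

*Proof.* By scaling, let $\sigma=1$. For an integer $K\ge0$ with $2^K\le nh$, cut $I$ into $2^K$ equal intervals $J$. Their weights $W_J=\sum_{t_i\in J}w_i$ satisfy $W_J\lesssim h2^{-K}$.

Let $\Pi_J$ be the orthogonal projection onto the sampled free responses on $J$. Set

$$\zeta_J:=\sqrt n\,\max\Big\{\|\Pi_J\varepsilon\|_J,\ W_J^{-1/2}\max_t\Big|\sum_{t_i\in J,\ t_i\ge t}w_i\varepsilon_i\Big|\Big\},$$

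with $\zeta_J=0$ if $W_J=0$. Since $\Pi_J$ has rank at most $\ell$, Gaussian moment bounds and Doob's inequality give $\mathbb E\zeta_J^{14}\lesssim1$. Hence $Y:=\max_K2^{-K/4}\max_J\zeta_J$ satisfies $\mathbb EY^{14}\lesssim\sum_K2^{-5K/2}\lesssim1$.

Write $e=\phi+g$ on $J$ as above, and let $\tau_J=\int_J|\dot g|$. Then $\|\phi\|_J\le\|e\|_J+\sqrt{W_J}\tau_J$. Apply the Cauchy–Schwarz inequality to $\phi$ and summation by parts to $g$:

$$\langle\varepsilon,e\rangle_J\le\frac{\zeta_J}{\sqrt n}\big(\|e\|_J+2\sqrt{W_J}\tau_J\big)\le\frac14\|e\|_J^2+\frac{\zeta_J^2}n+\frac{2\zeta_J\sqrt{W_J}\tau_J}{\sqrt n}.$$

By (5), $\sum_J\tau_J\lesssim V/\sqrt{nh}$. Summing over $J$ yields

$$n\Big(\langle\varepsilon,e\rangle_I-\frac14\|e\|_I^2\Big)\lesssim2^{3K/2}Y^2+2^{-K/4}VY. \tag{7}$$

Choose the least $K$ with $2^K\ge(1+V)^{4/7}$. If $2^K\le nh$, the right side of (7) is $\lesssim(1+Y^2)(1+V)^{6/7}$. Otherwise the left side is at most $n\|\varepsilon\|_I^2\le2^Kh^{-1}\|\varepsilon\|_I^2$. So $Z_I=c(1+Y^2+h^{-1}\|\varepsilon\|_I^2)$ works in both cases. □

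**Definition 3.1.** Let $v$ be a random control. A dyadic interval $I$ of length $h$ is *active* if

$$\int_I\mathbb E|Bv(t)|_h\,dt>\frac\sigma{\sqrt{nh}}.$$

The number of active intervals is denoted by $N(v)$. It is not random.

**Proposition 3.1.** *Let $\lambda>0$, let $f$ be the true function, and let $(\bar f,\bar u)$ be any fixed admissible trajectory. With $e=\widehat f-\bar f$ and $v=\widehat u-\bar u$,*

$$\mathbb E\|e\|_n^2+\lambda\mathbb E\|v\|^2\le2\|f-\bar f\|_n^2+\lambda\|\bar u\|^2+\frac{c\sigma^2}n\big(1+N(v)\big).$$

*Proof.* We use adaptive bisection, in the spirit of [3]. Starting from $(0,1]$, bisect every active interval longer than $h_n$. This ends with a deterministic partition into at most $1+N(v)$ intervals, each of which is inactive or has length $h_n$.

On an inactive interval $\mathbb EV\le1$, and Hölder's inequality gives $\mathbb E[Z_I(1+V)^{6/7}]\lesssim1$. On an interval of length $h_n$, use $\langle\varepsilon,e\rangle_I\le\frac14\|e\|_I^2+\|\varepsilon\|_I^2$ and $\mathbb E\|\varepsilon\|_I^2\lesssim\sigma^2/n$. With Lemma 3.2, this gives

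$$\mathbb E\langle\varepsilon,e\rangle_n\le\frac14\mathbb E\|e\|_n^2+\frac{c\sigma^2}n(1+N(v)).$$

The first inequality in (3) implies

$$\|e\|_n^2+\lambda\|v\|^2\le\langle\varepsilon,e\rangle_n+\frac14\|e\|_n^2+\|f-\bar f\|_n^2+\frac\lambda2\|\bar u\|^2+\frac\lambda2\|v\|^2.$$

Take expectations and rearrange. □

## 4 Near Optimality under Convex Control Constraints

We now show that active intervals obstruct every estimator. The first step converts local inputs into outputs with disjoint supports, to which Assouad's method [20] applies. No controllability assumption is needed.

**Lemma 4.1.** *Let $\kappa>0$, and let $\mathcal I$ be a family of $M$ dyadic intervals of length $h$. For each $I=(a,a+h]\in\mathcal I$, let $d_I\in L_2$ be supported in $I$, and suppose that*

$$z_I:=\int_Ie^{A(a+h-t)}Bd_I(t)\,dt\quad\text{satisfies}\quad|z_I|_h\ge\frac{\kappa\sigma}{\sqrt{nh}}.$$

*Let $D=\max\{0,\lfloor(M-2)/(2\ell+2)\rfloor\}$. There are functions $g_1,\dots,g_D$ with disjoint supports and $\|g_l\|_n=c_\kappa\sigma/\sqrt n$, where $0<c_\kappa\le1$, such that for each $D'\le D$:*

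(i) *every sum $\sum_{l\le D'}\pm g_l$ is an output of a control $\sum_Ic_Id_I$ with all $|c_I|\le1$;*

(ii) *for any $f^1$, the class of all functions $f^1+\sum_{l\le D'}\pm g_l$ has minimax risk $\gtrsim c_\kappa^2D'\sigma^2/n$;*

(iii) *if the intervals in $\mathcal I$ are consecutive, then $\sup|g_l|\lesssim\max_I\int_I|Bd_I|_h$.*

*Proof.* Discard the two intervals at the ends of $(0,1]$ if they belong to $\mathcal I$. Of the rest, keep those in even positions or those in odd positions, whichever are more numerous. From left to right, form $D$ groups of $\ell+1$ intervals.

In each group choose coefficients $c_I$ with $\max|c_I|=1$ such that $\sum c_Id_I$ steers the zero state back to zero. This is possible because there are only $\ell$ homogeneous linear conditions. The resulting state $x$ and output $g$ vanish outside the convex hull of the group.

Take $I=(a,a+h]$ in the group with $|c_I|=1$. Then $x(a+h)-e^{Ah}x(a)=\pm z_I$, so $|x(a)|_h+|x(a+h)|_h\gtrsim|z_I|_h$. The control vanishes on both dyadic neighbors of $I$. Lemma 3.1(ii), applied to these neighbors, gives $\|g\|_n^2\gtrsim\kappa^2\sigma^2/n$. Scaling $g$ down defines $g_l$ and proves (i).

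In (iii), each convex hull has length $(2\ell+1)h$, so Lemma 3.1(i) gives the bound.

For (ii), put the uniform prior on the signs. The problem splits into $D'$ independent two-point problems. Since $\sum_i|g_l(t_i)|^2\le\rho\sigma^2$, every test of the $l$th sign errs with probability at least $\mathbb P(N(0,1)>\sqrt\rho)$. Each problem therefore contributes $\gtrsim\|g_l\|_n^2$ to the Bayes risk. □

**Theorem 4.1.** *Assume* **H.1** *and $n\ge n_0$. Let $\Omega$ be any nonempty closed convex set, let $\lambda\ge0$, and let the true trajectory $(f,u)$ be admissible. Define*

$$\delta^2:=\mathbb E\|\widehat f-f\|_n^2+\lambda\mathbb E\|\widehat u-u\|^2,$$

$$\mathcal B:=\big\{f':\ (f',u')\text{ is admissible},\ \|f'-f\|_n\le\delta,\ \sqrt\lambda\,\|u'-u\|\le\delta\big\},$$

*where terms containing $\lambda$ are omitted if $\lambda=0$. Then*

$$\mathcal R(\mathcal B)\ \le\ \delta^2\ \le\ \lambda\|u\|^2+c_*\log n\,\Big(\mathcal R(\mathcal B)+\frac{\sigma^2}n\Big), \tag{8}$$

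*where $c_*$ depends only on $\ell$, $p$, $\|A\|$ and $\rho$.*

*Proof.* The constant estimator $f$ gives the first inequality. For the second, suppose first that $\lambda>0$, and put $e=\widehat f-f$ and $v=\widehat u-u$. There are at most $1+\log_2n$ dyadic lengths. So for some length $h$ there are $M\gtrsim N(v)/\log n$ active intervals.

Let $I=(a,a+h]$ be one of them. The norm $|\cdot|_h$ is a sum of absolute values of $\ell p$ linear forms. By Lemma 3.1(i), one of these forms, say $\Lambda$, satisfies

$$\int_I\mathbb E\big|\Lambda e^{A(a+h-t)}Bv(t)\big|\,dt\gtrsim\frac\sigma{\sqrt{nh}}.$$

Let $\psi(t)$ be the random sign of $\Lambda e^{A(a+h-t)}Bv(t)$. Define $d_I(t)=\frac12\mathbb E[\psi(t)v(t)]$ on $I$, and $d_I=0$ elsewhere. Then $|z_I|_h\ge\Lambda z_I\gtrsim\sigma/\sqrt{nh}$, so Lemma 4.1 applies with a constant $\kappa$.

Take $f^1=f+\frac12\mathbb Ee$ and $D'=\min\{D,\lfloor n\delta^2/(4\sigma^2)\rfloor\}$. By Lemma 4.1(i), each vertex $f'=f^1+\sum_{l\le D'}\pm g_l$ has a control of the form

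$$u'(t)=u(t)+\mathbb E[\vartheta(t)v(t)]=\mathbb E\big[(1-\vartheta(t))u(t)+\vartheta(t)\widehat u(t)\big].$$

Here $\vartheta=(1+c_I\psi)/2$ on each selected $I$, and $\vartheta=1/2$ elsewhere. Since $0\le\vartheta\le1$ and $\Omega$ is closed and convex, $u'(t)\in\Omega$ almost everywhere. Jensen's inequality gives

$$\lambda\|u'-u\|^2\le\delta^2,\qquad\|f'-f\|_n\le\frac\delta2+\sigma\sqrt{D'/n}\le\delta.$$

Thus all vertices belong to $\mathcal B$. Lemma 4.1(ii) yields

$$\mathcal R(\mathcal B)+\frac{\sigma^2}n\gtrsim\frac{\sigma^2(D'+1)}n\gtrsim\min\Big\{\frac{\sigma^2(1+N(v))}{n\log n},\ \delta^2\Big\}.$$

If the second term is the minimum, (8) is immediate. Otherwise it follows from Proposition 3.1 with $(\bar f,\bar u)=(f,u)$.

For $\lambda=0$, denote the penalty by a subscript. For every admissible $(f',u')$ and $\lambda>0$,

$$\|y-\widehat f_0\|_n^2+\|\widehat f_\lambda-\widehat f_0\|_n^2+\lambda\|\widehat u_\lambda\|^2\le\|y-f'\|_n^2+\lambda\|u'\|^2.$$

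Let $\lambda\downarrow0$, and then let the samples of $f'$ tend to $\widehat f_0$. This shows that $\|\widehat f_\lambda-\widehat f_0\|_n^2+\lambda\|\widehat u_\lambda\|^2\to0$. By (3) and dominated convergence, $\delta_\lambda\to\delta_0$. If $\delta_0>0$, then (4) gives $\limsup\mathcal R(\mathcal B_\lambda)\le\mathcal R(\mathcal B_0)$, and (8) passes to the limit. The case $\delta_0=0$ is trivial. □

In particular, suppose that $\delta^2$ is at least twice $\lambda\|u\|^2+c_*\sigma^2(\log n)/n$. Then every estimator has risk $\gtrsim\delta^2/\log n$ at some admissible function within distance $\delta$ of $f$. A global statement follows.

**Corollary 4.1.** *Assume* **H.1** *and $n\ge n_0$. For $R\ge\sigma$ and $0<L\le\infty$, let $\mathcal F(R,L)$ consist of the outputs of admissible trajectories with $\|f\|_n\le R$ and $\|u\|\le L$. Suppose it is nonempty. Put $\mathcal R_*=\mathcal R(\mathcal F(2R,2L))$ and $\lambda=2c_*\mathcal R_*L^{-2}\log n$, so that $\lambda=0$ if $L=\infty$. Then*

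$$\sup_{f\in\mathcal F(R,L)}\mathbb E\|\widehat f-f\|_n^2\lesssim\mathcal R_*\log n.$$

*If $0\in\Omega$, then $\mathcal R_*\le4\mathcal R(\mathcal F(R,L))$.*

*Proof.* Adding to $f$ the free responses $\pm\phi$ with $\|\phi\|_n=\sigma/\sqrt n$ gives a two-point problem, so $\mathcal R_*\gtrsim\sigma^2/n$. Put $s^2=2c_*\mathcal R_*\log n$, so that $\lambda\|u\|^2\le s^2$. We may assume $\delta>s$.

If $R\le s$, then (3) gives $\delta^2\le p\sigma^2+s^2\lesssim s^2$. If $R>s$, shrinking $\mathcal B$ toward $f$ by the factor $\delta/s$ puts it inside $\mathcal F(2R,2L)$. Then (4) and (8) give $\delta^2\le s^2+\delta^2/2+c_*\sigma^2(\log n)/n$, so again $\delta^2\lesssim s^2$. The last assertion follows from (4). □

## 5 Exact Minimax Rates under Polyhedral Control Constraints

In this section $\Omega$ is a polyhedron and $B\Omega$ is not a single point. Consider

$$\mathcal F_R:=\Big\{f:\ (f,u)\text{ is admissible for some }u,\ \sup_{[0,1]}|f|\le R\Big\}.$$

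The control energy is not bounded on this class, so any regularity must come from the constraint. We assume that some admissible $(f^\circ,u^\circ)$ has $\sup|f^\circ|<R$. If $0\in\Omega$, this holds for every $R>0$. Constants may now depend on the system, $\Omega$, $\rho$, $\sigma$ and $R$, and $n$ is sufficiently large.

Write $\Omega=\mathcal P+\operatorname{cone}(\xi_1,\dots,\xi_{q'})$ with $\mathcal P$ a polytope. Order the generators so that $b_j:=B\xi_j$ is nonzero exactly for $j\le q$. Every admissible control has a measurable decomposition $u=\pi+\sum_ja_j\xi_j$ with $\pi(t)\in\mathcal P$, $a(t)\ge0$ and $|a|\lesssim1+|u|$. For instance, take the decomposition of least norm and use Carathéodory's theorem. Then

$$\dot x=Ax+B\pi+\sum_{j=1}^qb_ja_j.$$

From now on, generator indices range over $1,\dots,q$.

The *relative degree* of $b\ne0$ is the least $\varrho\ge1$ with $CA^{\varrho-1}b\ne0$. It satisfies $|b|_h\asymp h^{\varrho-1}$. Let $r_j$ be the relative degree of $b_j$. Let $r$ be the least relative degree of a nonzero vector in $B(\Omega-\Omega)$. Thus $r\le r_j$.

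The recession system was used in [19, Proposition 5.1] to bound level sets. Here the decisive property is its observability with unknown input.

**H.2** If nonnegative Radon measures $\mu_1,\dots,\mu_q$ on $(0,1)$ and a function $x$ of locally bounded variation satisfy $dx=Ax\,dt+\sum_jb_j\,d\mu_j$ and $Cx=0$ almost everywhere, then all $\mu_j$ vanish.

This condition holds vacuously if $q=0$. It is akin to the dual conditions for controllability under conic constraints [1, 4].

For real $s$ with $|s|>\|A\|$, put $G_j(s)=C(sI-A)^{-1}b_j$ and consider the linear program

$$\varphi_j(s):=\min\Big\{\Big\|\sum_ia_iG_i(s)\Big\|_\infty:\ a\in\mathbb R_+^q,\ a_j=1\Big\}. \tag{9}$$

Its value measures how well the other inputs can conceal the $j$th input. The next lemma uses the idea of asymptotic linear programming [9].

**Lemma 5.1.** *Assume* **H.2**. *There are integers $k_j^\pm\ge r_j$ such that $\varphi_j(s)\asymp|s|^{-k_j^\pm}$ as $s\to\pm\infty$. For each sign there are an $\mathbb R^p$-valued polynomial $g(s)=\sum_{l\ge0}g_ls^{-l}$ in $1/s$ and constants $c_j>0$ such that, for all $j$,*

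$$g(s)^TG_j(s)=c_j|s|^{-k_j^\pm}\big(1+O(1/|s|)\big).$$

*Proof.* If $\varphi_j(s)=0$, let $a$ be a minimizer. The input $e^{st}a$ and the state $e^{st}(sI-A)^{-1}\sum_ia_ib_i$ then violate **H.2**. So $\varphi_j(s)>0$. Linear programming duality gives

$$\varphi_j(s)=\max\{g^TG_j(s):\ \|g\|_1\le1,\ g^TG_i(s)\ge0\text{ for }i\ne j\}.$$

The maximum is attained at a vertex. By Cramer's rule, the finitely many candidate vertices are rational functions of $s$. Their existence, their feasibility and the ordering of their values are decided by signs of rational functions. These signs are eventually constant as $s\to\pm\infty$. Hence, for each sign, a single bounded rational function $g^{(j)}(s)$ is eventually optimal.

It follows that $\varphi_j$ is eventually a positive rational function. Since $\varphi_j\le\|G_j\|_\infty\asymp|s|^{-r_j}$, its decay order is an integer $k_j^\pm\ge r_j$.

Let $g=\sum_jg^{(j)}$, and let $a$ be a minimizer in (9). Then

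$$\varphi_j\le g^TG_j\le g^T\sum_ia_iG_i\le q\,\varphi_j.$$

Truncating the expansion of $g$ in $1/s$ at a sufficiently high order preserves the leading term of every $g^TG_j$. □

Under **H.2**, set $k_j=\max\{k_j^+,k_j^-\}$ and $k=\max\{1,k_1,\dots,k_q\}$. Define $\theta$ by (2), omitting the inner minimum if $q=0$. Put

$$\delta_n:=n^{-\theta},\qquad\omega(t):=\min\{t,1-t\}.$$

We will repeatedly use

$$n^{-r_j}\le\delta_n^{k_j},\qquad n^{1/(2r+1)}\le n\delta_n. \tag{10}$$

**Proposition 5.1.** *Assume* **H.2**. *There is $\alpha\in(0,1/4)$ such that, for every admissible trajectory and all $t_-\in[0,\alpha]$ and $t_+\in[1-\alpha,1]$,*

$$|x(\tfrac12)|+\sum_j\int_{t_-}^{t_+}\min\{t-t_-,t_+-t\}^{k_j-1}a_j(t)\,dt\lesssim1+|f(t_-)|+|f(t_+)|+\int_{t_-}^{t_+}|f|.$$

*Proof.* Consider, more generally, solutions of $\dot x=Ax+\sum_jb_ja_j+d$ with $a\ge0$ and $|d|\le M$.

*Step 1: short times.* Let $\mathbb I$ denote integration from $t_*$. Take $g$ from Lemma 5.1 for the sign $+$. For $t\ge t_*$, variation of constants gives

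$$\sum_lg_l^T(\mathbb I^lf)(t)=\sum_j\int_{t_*}^tH_j(t-s)a_j(s)\,ds+O\big(M+|x(t_*)|\big),$$

where $H_j$ has Laplace transform $g^TG_j$. Thus $H_j(\tau)=c_j\tau^{k_j^+-1}(1+O(\tau))/(k_j^+-1)!$, so $H_j(\tau)\gtrsim\tau^{k_j-1}$ for small $\tau>0$.

Time reversal replaces $G_j(s)$ by $G_j(-s)$, so the sign $-$ gives the same conclusion for $t\le t_*$. Hence there is $\tau_0>0$ such that, for $|t-t_*|\le\tau_0$,

$$\sum_j\Big|\int_{t_*}^t|t-s|^{k_j-1}a_j(s)\,ds\Big|\lesssim M+|x(t_*)|+|f(t)|+\Big|\int_{t_*}^t|f|\Big|. \tag{11}$$

*Step 2: propagation.* For every $\beta\in(0,1/4)$,

$$\sup_{\omega\ge2\beta}|x|+\int_{\omega\ge2\beta}\sum_ja_j\le c_\beta\Big(M+|x(\tfrac12)|+\int_{\omega\ge\beta}|f|\Big). \tag{12}$$

To see this, let $\tau=\min\{\tau_0,\beta\}/3$. Given $t_*\in[\frac12,1-2\beta]$, choose $t\in[t_*+2\tau,t_*+3\tau]$ with $|f(t)|\le\tau^{-1}\int_{\omega\ge\beta}|f|$. Then (11) bounds $\int_{t_*}^{t_*+\tau}\sum_ja_j$, and the state equation bounds $x$ on $[t_*,t_*+\tau]$. Start at $t_*=\frac12$ and repeat finitely many times. The left half is symmetric.

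*Step 3: the central state.* We claim that $|x(\frac12)|\lesssim M+\int_{\omega\ge\beta_0}|f|$ for some $\beta_0\in(0,1/4)$. Otherwise, by homogeneity, there are solutions with

$$|x^\nu(\tfrac12)|=1,\qquad M_\nu+\int_{\omega\ge1/\nu}|f^\nu|\to0.$$

By (12), the masses of $a^\nu dt$, and the suprema and variations of $x^\nu$, are bounded on compact subintervals. Along a subsequence, $a^\nu dt\to\mu$ vaguely and, by Helly's theorem, $x^\nu\to x$ pointwise and locally boundedly. The limit satisfies the equations in **H.2**, so $\mu=0$.

Since $a^\nu\ge0$, this means that $a^\nu\to0$ locally in $L_1$. Therefore $\dot x=Ax$, $Cx=0$ and $|x(\frac12)|=1$, contradicting observability.

*Step 4: the ends.* Take $\alpha=\min\{\beta_0,\tau_0/2\}$ and $d=B\pi$. Steps 2 and 3 bound the state and the input mass on $[2\alpha,1-2\alpha]$. Apply (11) from $2\alpha$ to $t_-$, and from $1-2\alpha$ to $t_+$. □

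In particular, every admissible trajectory with $\sup|f|\lesssim1$ satisfies

$$\sum_j\int_0^1\omega^{k_j-1}a_j\lesssim1,\qquad\sup_{\omega\ge s}|x|\lesssim s^{1-k}\quad(0<s\le\tfrac12). \tag{13}$$

The spline is controlled only at the design points. The next lemma shows that this suffices if its control is polynomially bounded in $n$.

**Lemma 5.2.** *Assume* **H.2** *and fix an integer $L\ge1$. Let $(f,u)$ be admissible and let $X\ge1+\|f\|_n$. Suppose that every subinterval of $[0,1]$ of length $\delta_n$ contains a design point at which $|f|\le X$. Then, for all large $n$,*

$$\sum_j\int_{\omega\ge(3L+2)\delta_n}\omega^{k_j-1}a_j\le c_L\big(X+\delta_n^L\|u\|\big).$$

*Proof.* Constants in this proof may depend on $L$. For $0\le l\le L$, put $Y_l=\int_{\omega\ge3l\delta_n}|f|$. Near the two ends, choose design points $t_\pm$ with $3l\delta_n\le\omega(t_\pm)\le(3l+1)\delta_n$ and $|f(t_\pm)|\le X$. Proposition 5.1 gives

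$$\sum_j\int_{\omega\ge(3l+2)\delta_n}\omega^{k_j-1}a_j\lesssim X+Y_l. \tag{14}$$

The dyadic intervals of length $h_n$ that meet $\{\omega\ge(3l+3)\delta_n\}$ lie in $\{\omega\ge(3l+2)\delta_n\}$. Applying (6) to their union, and then (14) and (10), yields

$$Y_{l+1}\lesssim X+\sum_jn^{-r_j}\delta_n^{1-k_j}(X+Y_l)\lesssim X+\delta_nY_l.$$

Also $Y_0\lesssim X+\|u\|$ by (6). Hence $Y_L\lesssim X+\delta_n^L\|u\|$, and (14) with $l=L$ finishes the proof. □

We also need an *averaging construction*. Let $x$ solve the state equation on $(0,1)$ with an input $u$, which may be a Radon measure. Fix a small $\eta>0$ and $t_*\in[\frac13,\frac23]$. Let $\bar u(t)$, $\widetilde x(t)$ and $\widetilde f(t)$ be the means of $u$, $x$ and $f$ over $(t+\eta,t+2\eta]$ if $t<t_*$, and over $(t-2\eta,t-\eta]$ otherwise.

By time invariance, $\widetilde x$ solves the state equation with control $\bar u$ on both sides of $t_*$. Its jump $\Delta$ at $t_*$ is bounded by the oscillation of $x$ on $[t_*-2\eta,t_*+2\eta]$. Subtracting $e^{A(t-t_*)}\Delta$ for $t\ge t_*$ gives a trajectory $(\bar f,\bar u)$ on $[0,1]$ with bounded control and

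$$\sup|\bar f-\widetilde f|\lesssim|\Delta|. \tag{15}$$

If $u$ takes values in $\Omega$, so does $\bar u$.

**Lemma 5.3.** *Assume* **H.2**. *For each $f\in\mathcal F_R$ there is an admissible $(\bar f,\bar u)$ with*

$$\sup|\bar f|\lesssim1,\qquad\|\bar f-f\|_n^2\lesssim\delta_n,\qquad\|\bar u\|\lesssim n^{k(k+1)}.$$

*Proof.* Delete from the control the generators annihilated by $B$, which does not change $x$. Apply the averaging construction with $\eta=n^{-k-1}$. By (13), the variation of $x$ on $[\frac14,\frac34]$ is bounded, so $t_*$ can be chosen with $|\Delta|\lesssim\eta$. Then (13) and (15) give $\sup|\bar u|\lesssim\eta^{-k}$ and $\sup|\bar f|\lesssim1$.

The design points with $\omega(t_i)<2\delta_n$ have total weight $\lesssim\delta_n$. At the others, use $\dot f=CAx+CB\pi+\sum_{r_j=1}Cb_ja_j$ to obtain

$$|\bar f(t_i)-f(t_i)|\lesssim\eta\delta_n^{1-k}+\sum_{j:\,r_j=1}\int_{|t-t_i|\le2\eta}a_j.$$

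These windows are disjoint and lie in $\{\omega\ge\delta_n\}$. Since $|\bar f-f|\lesssim1$, (13) and (10) give

$$\|\bar f-f\|_n^2\lesssim\delta_n+\eta\delta_n^{1-k}+\frac1n\sum_{j:\,r_j=1}\delta_n^{1-k_j}\lesssim\delta_n.\qquad\square$$

**Theorem 5.1.** *Let $\Omega$ be a polyhedron such that $B\Omega$ is not a single point, and assume* **H.1**–**H.2**. *Fix $\gamma>0$. For all large $n$, all $\lambda\ge n^{-\gamma}$ and all admissible $(f,u)$ with $f\in\mathcal F_R$,*

$$\mathbb E\|\widehat f-f\|_n^2\le c_\gamma\Big(n^{-\theta}+\lambda\min\big\{\|u\|^2,\ n^{2k(k+1)}\big\}\Big).$$

*Proof.* Let $(\bar f,\bar u)$ be either $(f,u)$ or the trajectory from Lemma 5.3. Put

$$e=\widehat f-\bar f,\qquad v=\widehat u-\bar u,\qquad Q=\mathbb E\|e\|_n^2,\qquad P=\lambda\|\bar u\|^2.$$

It suffices to show that $Q\lesssim\delta_n+P$. If $P\ge1$, this follows from (3). Otherwise (3) gives $\mathbb E\|\widehat u\|\lesssim\lambda^{-1/2}\le n^{\gamma/2}$.

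Every interval of length $\delta_n$ has weight $\gtrsim\delta_n$. So Lemma 5.2 applies to $\widehat f$ with $X=c(1+\|e\|_n/\sqrt{\delta_n})$. Choose $L\ge\gamma/(2\theta)$, and let $m_j$ be the measure with density $\mathbb E\widehat a_j+\bar a_j$. Lemma 5.2, together with (13) for $\bar f$, gives

$$\int_{\omega\ge(3L+2)\delta_n}\omega^{k_j-1}dm_j\lesssim\bar X:=1+\sqrt{Q/\delta_n}. \tag{16}$$

We now count active intervals, using

$$|Bv|_h\lesssim h^{r-1}+\sum_jh^{r_j-1}(\widehat a_j+\bar a_j).$$

Let $h_*=c\,n^{-1/(2r+1)}$ with $c$ small. There are $\lesssim n^{1/(2r+1)}\le n\delta_n$ dyadic intervals longer than $h_*$. An active interval $I$ of length $h\le h_*$ must satisfy

$$m_j(I)\gtrsim n^{-1/2}h^{1/2-r_j}\quad\text{for some }j. \tag{17}$$

Fix $j$ and $h$, and put $d=(n^{1/2}h^{r_j+1/2})^{1/k_j}$. At most $c(1+(d+\delta_n)/h)$ intervals of length $h$ meet $\{\omega<\max(d,(3L+2)\delta_n)\}$. By (16), the number of remaining intervals that satisfy (17) is

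$$\lesssim\bar Xd^{1-k_j}n^{1/2}h^{r_j-1/2}=\bar Xd/h.$$

Sum over dyadic $h\in[h_n,h_*]$. The terms $1+\delta_n/h$ contribute $\lesssim\log n+n\delta_n\lesssim n\delta_n$. For the terms $d/h$ there are two cases.

(i) If $k_j=r_j$, then $d/h=(nh)^{1/(2r_j)}$. The sum is $\lesssim(nh_*)^{1/(2r_j)}\lesssim n^{1/(2r+1)}$.

(ii) If $k_j\ge r_j+1$, then $d/h$ is proportional to a negative power of $h$. The sum is dominated by $h=h_n$, and is $\lesssim n^{1-r_j/k_j}$.

Both bounds are $\lesssim n\delta_n$, so $N(v)\lesssim\bar Xn\delta_n$. Proposition 3.1 now gives $Q\lesssim\delta_n+P+\sqrt{\delta_nQ}$. Hence $Q\lesssim\delta_n+P$. □

Matching lower bounds complete the classification.

**Theorem 5.2.** *Let $\Omega$ be a polyhedron such that $B\Omega$ is not a single point. Assume* **H.1**, *and suppose that some admissible output has supremum norm less than $R$. As $n\to\infty$:*

(i) *if* **H.2** *holds, then $\mathcal R(\mathcal F_R)\asymp n^{-\theta}$, and the spline with $\lambda=n^{-\gamma}$ attains this order uniformly over $\mathcal F_R$ for every fixed $\gamma\ge2k(k+1)+1$;*

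(ii) *if* **H.2** *fails, then $\mathcal R(\mathcal F_R)\asymp1$.*

*Proof.* Theorem 5.1 gives the upper bound in (i), and the zero estimator gives it in (ii). All lower bounds follow from one scheme.

Fix $R'<R$ and a vector $\xi$ such that $B\xi\ne0$ has relative degree $\varrho$. Suppose that for every large $n$ we have:

- an admissible $(f^1,u^1)$ with $\sup|f^1|\le R'$;
- an interval $J$ and a dyadic length $h\ge h_n$, with $|J|/h\to\infty$;
- a bounded function $\psi\ge0$ with $u^1(t)\pm\psi(t)\xi\in\Omega$ almost everywhere on $J$, such that $h^{\varrho-1}\int_I\psi\gtrsim(nh)^{-1/2}$ for every dyadic $I\subseteq J$ of length $h$.

We claim that

$$\mathcal R(\mathcal F_R)\gtrsim\frac{|J|}{nh}. \tag{18}$$

Fix a small $\kappa>0$. Let $d_I=s_I\psi\xi$ on $I$, where $s_I\in(0,1]$ is chosen so that $s_Ih^{\varrho-1}\int_I\psi=\kappa(nh)^{-1/2}$. We have $h\to0$, and $CA^{\varrho-1}e^{As}B\xi=CA^{\varrho-1}B\xi+O(h)$ for $0\le s\le h$. Therefore

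$$|z_I|_h\asymp\int_I|Bd_I|_h\asymp\kappa(nh)^{-1/2}.$$

Lemma 4.1 gives an admissible cube centered at $f^1$, of dimension $\gtrsim|J|/h$, with $\sup|g_l|\lesssim\kappa$. For small $\kappa$ its vertices lie in $\mathcal F_R$. This proves (18).

*The interior term.* Choose $\xi',\xi''\in\Omega$ such that $B(\xi'-\xi'')$ has relative degree $r$. For a small constant $\epsilon>0$, take

$$u^1=(1-\epsilon)u^\circ+\epsilon(\xi'+\xi'')/2,\qquad\xi=\xi'-\xi'',\qquad\psi=\epsilon/2.$$

Keep the initial state of $f^\circ$, so that $\sup|f^1|<R$. With $J=(0,1]$ and $h\asymp n^{-1/(2r+1)}$, (18) gives the bound $n^{-2r/(2r+1)}$.

*The boundary terms.* Assume **H.2**. Only indices with $k_j>r_j$ can affect $\theta$. For such $j$, take $s=\pm n^{r_j/k_j}$, with a sign for which $k_j^\pm=k_j$. Let $a$ be a minimizer in (9). Put $t_e=1$ if $s>0$ and $t_e=0$ otherwise, and define

$$u^1=u^\circ+\epsilon|s|^{k_j}e^{s(t-t_e)}\sum_ia_i\xi_i,\qquad f^1=f^\circ+\epsilon|s|^{k_j}e^{s(t-t_e)}\sum_ia_iG_i(s).$$

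This trajectory is admissible, and $\sup|f^1-f^\circ|\lesssim\epsilon$ by Lemma 5.1. Let $J\subseteq[0,1]$ be the interval of length $1/|s|$ adjacent to $t_e$. On $J$, the added coefficient of $\xi_j$ is at least $\psi:=\epsilon n^{r_j}/3$. With $\xi=\xi_j$ and $h=h_n$, (18) gives the bound $n^{-r_j/k_j}$. This proves (i).

*Failure of* **H.2**. Let $(x,\mu)$ be a solution with zero output and $\mu\ne0$. We first arrange that the support of some $\mu_j$ contains an interval. If the supports cover $(0,1)$, this is automatic, since there are finitely many and they are closed.

Otherwise $\mu$ vanishes on an open interval, and observability forces $x=0$ there. Suppose that $\mu$ is nonzero to the right of this gap; the other case is symmetric. Replace $(x,\mu)$ by zero on the whole half-line to the left of the gap, and average its translates over a short range of positive delays. The result is a solution on $(0,1)$ with zero output, and some $\mu_j$ now has a positive density on an interval.

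Fix a short compact interval $J$ in the interior of this support. Choose $t_*\in[\frac13,\frac23]\setminus J$ that is not an atom of $\mu$. The averaging construction gives bounded inputs $\bar a^\eta\ge0$ and outputs $\bar f^\eta$. As $\eta\to0$, (15) gives $\sup|\bar f^\eta|\to0$. Also $\liminf\int_I\bar a_j^\eta\ge\mu_j(I)>0$ for every open interval $I\subseteq J$.

For each $n$, we can therefore choose first a large $K$ and then a small $\eta$ so that

$$Kh_n^{r_j-1}\int_I\bar a_j^\eta\ge1\ \text{ for all dyadic }I\subseteq J\text{ of length }h_n,\qquad K\sup|\bar f^\eta|\le\tfrac12\big(R-\sup|f^\circ|\big).$$

Take $u^1=u^\circ+K\sum_i\bar a_i^\eta\xi_i$ and $f^1=f^\circ+K\bar f^\eta$, with $\xi=\xi_j$, $\psi=K\bar a_j^\eta$ and $h=h_n$. Then (18) gives $\mathcal R(\mathcal F_R)\gtrsim1$. □

## 6 Examples

For the classical constraint $f^{(r)}\ge0$, condition **H.2** holds and $k_1=r_1=r$. Theorem 5.2 then recovers the rate $n^{-2r/(2r+1)}$. The following examples show behavior that this family does not exhibit.

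**Example 6.1** (A threshold in the dynamics). Take $\Omega=\mathbb R_+$ and a minimal realization of $(s^2+\nu^2)/s^3$ with $\nu>0$, so that $f'''=u''+\nu^2u$. The inputs that can produce zero output are exactly the sinusoids of frequency $\nu$. A nonzero one can be nonnegative on $(0,1)$ if and only if $\nu\le\pi$. Hence the minimax risk has order $1$ for $\nu\le\pi$, and order $n^{-2/3}$ for $\nu>\pi$.

**Example 6.2** (Every rational exponent). For integers $k>r\ge1$, consider two outputs subject to

$$|f_1^{(r)}|\le f_2^{(k)}.$$

The generators are $(\pm1,1)$, with $G_\pm(s)=(\pm s^{-r},s^{-k})$. Zero output forces $\mu_++\mu_-=0$, so **H.2** holds. Also $|s|^{-k}\le\varphi_\pm(s)\le2|s|^{-k}$. The minimax rate is therefore $n^{-r/k}$, and every rational exponent in $(0,1)$ occurs. For instance, $|f_1'|\le f_2''$ gives $n^{-1/2}$, which is slower than the rates for both monotone and convex regression.

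**Example 6.3** (The penalty cannot be dropped). Let

$$\dot x_1=x_3-x_2,\quad\dot x_2=u_1,\quad\dot x_3=u_2,\qquad f=(x_1,x_2),\qquad\Omega=\{|u_1|\le2u_2\}.$$

The generators are $(\pm2,1)$, with $G_\pm(s)=((1\mp2)s^{-2},\pm2s^{-1})$. Zero output forces $x_3=0$, so **H.2** holds. Here $r_\pm=1$ and $k_\pm=2$. Hence $\lambda=n^{-\gamma}$ attains the minimax rate $n^{-1/2}$ for every $\gamma\ge13$.

In contrast, the fit with $\lambda=0$ reproduces all data, so its risk is $2\sigma^2$ for every $n$. To prove this, suppose the cone of sampled outputs is not dense. Then some nonzero $(g_i)$ satisfies $\sum_ig_i^Tf(t_i)\ge0$ for all admissible $f$. Let $g_i=(\alpha,\beta)$ be its last nonzero entry. Starting from rest, approximate an impulse along $(\pm2,1)$ at time $t_i-\tau$. This gives $\alpha(1\mp2)\tau\pm2\beta\ge0$ for both signs and all small $\tau>0$. It follows that $\beta=0$ and then $\alpha=0$, a contradiction.

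This is consistent with Corollary 4.1, whose class for $L=\infty$ bounds the output only at the design points.

**Example 6.4** (A saturated curved constraint). Let $f^{(r)}=u$, where $\Omega$ is the Euclidean unit ball in $\mathbb R^p$. The interior lower bound in Theorem 5.2 uses only convexity, so no estimator is uniformly faster than $n^{-2r/(2r+1)}$. However, if the true control is $C^r$ and $|u|\equiv1$, then for every $\lambda>0$,

$$Q:=\mathbb E\|\widehat f-f\|_n^2\lesssim n^{-4r/(4r+1)}+\lambda, \tag{19}$$

with a constant depending also on $u$. Thus a negligible penalty gives the rate associated with $2r$ derivatives.

To prove (19), put $e=\widehat f-f$ and $v=e^{(r)}$. The constraint $|u+v|\le1$ implies $|v|^2\le-2u^Tv$. Multiply by $t^r(1-t)^r$, integrate by parts $r$ times and apply (6). This gives

$$\int_0^1\omega^r\,\mathbb E|v|^2\lesssim S:=\sqrt Q+1/n.$$

An active interval of length $h$ has $\int_I\mathbb E|v|^2\gtrsim1/(nh^{2r})$. Put $d=(nSh^{2r+1})^{1/(r+1)}$. Counting as after (17), there are $\lesssim1+\min\{1,d\}/h$ such intervals. Summing over $h$ gives $N(v)\lesssim\log n+(nS)^{1/(2r+1)}$. Proposition 3.1 yields $Q\lesssim\lambda+n^{-1}\log n+n^{-2r/(2r+1)}Q^{1/(4r+2)}$, which implies (19).

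## 7 Conclusion

Under Gaussian noise and quasi-uniform sampling, shape restricted smoothing splines are locally minimax for every time-invariant linear system and every closed convex control constraint, up to the penalty bias, a parametric term and one logarithmic factor. For polyhedral constraints, observability of the recession system decides whether bounded outputs can be estimated uniformly consistently. When they can, the transfer function determines the exact rate, and every sufficiently small polynomial penalty attains it.

We have not determined whether the logarithm in Theorem 4.1 is necessary, and we give no general rate formula for nonpolyhedral constraints. Supremum norm risk and estimation of the state are also outside the scope of these results.
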